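\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Elementary Characterization of the Optimal Dubins' Path on a Sphere with Free Terminal Orientation for $r \leq \sqrt{3}/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the shortest path from a given configuration to a given location is studied for a Dubins vehicle with minimum turning radius $r$ on a unit sphere. Using Pontryagin's principle, Kumar et al.\ showed, first for $r \leq \frac{1}{2}$ and later for $r \leq \frac{\sqrt{3}}{2}$, that this path is of type $CG$ or $CC$, possibly degenerate, and that the second turn of a $CC$ path has an angle of at least $\pi$. Here, $C$ is a tight turn and $G$ is an arc of a great circle. A short, self-contained proof of this result is given for all $r \leq \frac{\sqrt{3}}{2}$. An arbitrary feasible path is cut at one instant, and each of the two pieces is compared with an explicit path by integrating a scalar inequality. No optimal control theory is used, and the comparison also tells which candidate is optimal.
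\end{abstract}

\section{Introduction}

Vehicles that move forward at a constant speed and have a limited turning rate, such as fixed-wing aircraft, are commonly described by the Dubins model. In the plane, the shortest paths between two configurations were found in \cite{Dubins}. When only the final location is prescribed, two segments suffice: a turn followed by a line segment or, for a location inside a turning circle, two opposite turns \cite{Cockayne,Bui}.

On a unit sphere, the problem with a prescribed final configuration was treated with Pontryagin's Minimum Principle (PMP) for turning radius $r = \frac{1}{\sqrt{2}}$ in \cite{Monroy}, for $r \leq \frac{1}{2}$ and normal controls in \cite{Darbha}, and for $r \leq \frac{\sqrt{3}}{2}$ in \cite{Kumar3D}. An analytic solver for the three-segment candidates appears in \cite{Li}. The paths in these studies consist of tight left turns $L$, tight right turns $R$, and great circular arcs $G$.

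For free terminal orientation and $r \leq \frac{1}{2}$, the authors of \cite{Kumar} showed that an optimal path is $LG$, $RG$, $LR$, $RL$, or a degenerate form of these, and that the last turn of an $LR$ or $RL$ path has an angle of at least $\pi$. Their proof treats abnormal and normal extremals separately. The former require a lengthy estimate for a shortcut, and the latter rely on the classification and several lemmas of \cite{Darbha}. The work closest to the present one is \cite{KumarGen}, where the result was extended to $r \leq \frac{\sqrt{3}}{2}$. It was also shown there that the $G$ segment has an angle of at most $\pi$, that the last of two turns has an angle greater than $\pi$, and that an $LR$ path can be optimal only for a location inside the right turning circle. That proof again classifies the extremals of PMP, and then discards the unwanted ones through shortcuts based on spherical convexity.

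The contribution of this paper is a direct proof of these results for $r \leq \frac{\sqrt{3}}{2}$, which includes the full range of \cite{Kumar}. It rests on two estimates, which describe how fast the vehicle can turn toward the target and how fast it can change its distance from the target. It needs no existence theorem, adjoint variables, or enumeration of switching patterns, and it uses no result from the papers above.

Several ingredients have earlier sources. Following the target in the frame of the vehicle is a classical device \cite{Isaacs}. On the sphere, it yields the control system studied, for a different endpoint, in \cite{BoscainMason}. The division into cases by the turning circles follows \cite{Bui,KumarGen}, and coordinates about the axis of the left turn were used in \cite{KumarGen} to compare two $LG$ paths. Lemma~\ref{lemma: distance} is an elementary relative of the clock-form comparison for two-dimensional systems \cite{BoscainPiccoli}.

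\section{Problem Formulation}

The model is that of \cite{Darbha,Kumar}. The position $\mathbf{X}$, the tangent $\mathbf{T}$, and $\mathbf{N} = \mathbf{X} \times \mathbf{T}$ are functions of the arc length $s$, and satisfy
\begin{align*}
    \mathbf{X}' = \mathbf{T}, \quad \mathbf{T}' = -\mathbf{X} + u_g \mathbf{N}, \quad \mathbf{N}' = -u_g \mathbf{T}.
\end{align*}
The geodesic curvature $u_g$ is any measurable function with $|u_g| \leq U$, where $U = U_{max} > 0$, and differential equations hold almost everywhere (a.e.). The matrix $\mathbf{R} = [\mathbf{X}, \mathbf{T}, \mathbf{N}]$ starts at the identity. The length $S$ is to be minimized subject to $\mathbf{X}(S) = \mathbf{X}_f$. Let
\begin{align*}
    r = \frac{1}{\sqrt{1 + U^2}}, \quad k = rU = \sqrt{1 - r^2}.
\end{align*}
The segments $L$, $R$, and $G$ correspond to $u_g = U$, $-U$, and $0$. The angle of a turn is its length divided by $r$, and the angle of a $G$ segment is its length.

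Let $P = (x, y, z) = \mathbf{R}^T \mathbf{X}_f$ be the target as seen from the vehicle. This unit vector satisfies
\begin{align} \label{eq: system}
    x' = y, \quad y' = -x + u_g z, \quad z' = -u_g y.
\end{align}
The problem is thus to steer $P$ from $P_0 = \mathbf{X}_f$ to $e_1 = (1, 0, 0)$, and a path will be identified with its solution of \eqref{eq: system}. It is assumed that $P_0 \neq e_1$, since otherwise the empty path is optimal, and that every path stops when it first reaches $e_1$. Changing the signs of both $z$ and $u_g$ gives the \emph{mirror image} of a path, with $L$ and $R$ exchanged.

Define
\begin{align*}
    p := x + z/U, \quad q := x - z/U.
\end{align*}
The centers of the left and right turning circles are $k \mathbf{X} \pm r \mathbf{N}$, and their inner products with $\mathbf{X}_f$ are $kp$ and $kq$. Hence, the target is strictly inside the left circle exactly when $p > 1$, and strictly inside the right circle exactly when $q > 1$. From \eqref{eq: system},
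\begin{align} \label{eq: pq}
    p' = (1 - u_g/U)\, y, \quad q' = (1 + u_g/U)\, y.
\end{align}
Two observations follow.
\begin{itemize}
    \item[(a)] Both $p$ and $q$ are nondecreasing near an instant at which $y > 0$, and nonincreasing near one at which $y < 0$.
    \item[(b)] Just before the final instant, $y > 0$, because $y(S) = 0$ and $y'$ is close to $-1$ near $e_1$. Hence, $p, q \leq 1$ there.
\end{itemize}

Finally, let $a := rx - kz$. Then, $(kp, a, y)$ are orthonormal coordinates of $P$, and
\begin{gather}
    x = k^2 p + ra, \quad z = k(rp - a), \label{eq: inverse} \\
    w := ky^2 - az = k(1 - px). \label{eq: w}
\end{gather}
Where $(a, y) \neq (0, 0)$, let $\theta$ be the polar angle of $(a, y)$. It parameterizes each circle on which $p$ is constant. The two estimates can now be stated.

\begin{lemma} \label{lemma: angle}
    On an $L$ segment, $p$ is constant and $\theta' = -1/r$. On any path, if $\theta$ is defined and continuous on $[s_1, s_2]$ and $w > 0$ a.e.\ there, then
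    \begin{align*}
        s_2 - s_1 \geq r \left(\theta(s_1) - \theta(s_2) \right),
    \end{align*}
    with equality only if $u_g = U$ a.e.\ on $[s_1, s_2]$.
\end{lemma}
\begin{proof}
    From \eqref{eq: system},
    \begin{align*}
        a' = \frac{y}{r} - (U - u_g) k y, \quad y' = -\frac{a}{r} - (U - u_g) z.
    \end{align*}
    Therefore,
    \begin{align*}
        \theta' = \frac{a y' - y a'}{a^2 + y^2} = -\frac{1}{r} + \frac{(U - u_g)\, w}{a^2 + y^2}.
    \end{align*}
    The claims follow from this identity and \eqref{eq: pq}.
\end{proof}

\begin{lemma} \label{lemma: distance}
    Consider a reference path on which $y \neq 0$, except possibly at its ends. Along it, $x$ crosses an open interval $I$ strictly monotonically, so that $|z| = \zeta(x)$ for a function $\zeta$ on $I$. Any path with the same endpoints that satisfies $|z| \geq \zeta(x)$ whenever $x \in I$ is at least as long. If the lengths are equal, and both paths lie in $z \geq 0$ or both lie in $z \leq 0$, then the paths coincide.
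\end{lemma}
\begin{proof}
    Let $h(x) = \sqrt{1 - x^2 - \zeta(x)^2}$, which is continuous and positive on $I$. The reference path has $|x'| = h(x)$, so its length is $\int_I dx/h$. The other path has a subpath that crosses $I$, on which $|x'| = \sqrt{1 - x^2 - z^2} \leq h(x)$. The length of this subpath is at least $\int |x'|/h(x) \, ds \geq \int_I dx/h$. Equality requires the subpath to be the whole path, with $|x'| = h(x)$ in its interior. This determines $x(s)$, and hence $y = x'$, $z$, and $u_g = -z'/y$.
\end{proof}

\section{Characterizing the Optimal Path}

The following theorem, which contains the main result of \cite{Kumar}, is proved in this section. A subscript $0$ denotes a value at $P_0$.

\begin{theorem} \label{theorem: main}
    For $0 < r \leq \frac{\sqrt{3}}{2}$, an optimal path exists for every final location, and is as follows.
    \begin{enumerate}
        \item If $p_0 \leq 1$ and $q_0 \leq 1$, every optimal path is of type $LG$ or $RG$, where a segment may have zero length. The angle of the $G$ segment is at most $\pi$.
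        \item If $q_0 > 1$ (respectively, $p_0 > 1$), the optimal path is unique and of type $LR$ (respectively, $RL$). The angle of its final segment is greater than $\pi$.
    \end{enumerate}
\end{theorem}

Both parts are proved in the same way. From each point $P$ of an arc $\Gamma$ of the circle $p = p_0$, a \emph{candidate path} is constructed that turns left up to a fixed point $Q$ and then follows one more segment to $e_1$. Its length is
\begin{align*}
    \ell(P) = r \theta(P) + \text{constant}.
\end{align*}
A competing path is cut at a suitable instant $t$ with $P(t) \in \Gamma$. Lemmas~\ref{lemma: angle} and \ref{lemma: distance} will give, respectively,
\begin{align}
    t &\geq r \left(\theta(0) - \theta(t) \right) = \ell(P_0) - \ell(P(t)), \label{eq: first} \\
    S - t &\geq \ell(P(t)). \label{eq: second}
\end{align}
Their sum is $S \geq \ell(P_0)$. If $S = \ell(P_0)$, the equality cases of the two lemmas show that the path turns left on $[0, t]$ and then follows the candidate from $P(t)$. It is therefore the candidate from $P_0$.

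\subsection{Final location inside neither turning circle}

By mirror symmetry, it suffices to consider $P_0$ in
\begin{align*}
    \Omega := \{P : z \geq 0, \ p \leq 1\}.
\end{align*}
On $\Omega$, $-1 \leq x \leq p \leq 1$, so \eqref{eq: w} gives $w > 0$ except at $\pm e_1$. A path visits these two points only at isolated instants, since $y'$ is close to $\mp 1$ near them.

If $P \in \Omega \setminus \{e_1\}$ has $y = 0$, then $a < 0$, because either $-az = w > 0$ or $P = -e_1$. Hence, the choice $\theta \in (0, 2\pi)$ is continuous on $\Omega \setminus \{e_1\}$. On this set, $\theta \leq \pi$ where $y \geq 0$, and $\theta \geq \pi$ where $y \leq 0$. Setting $\theta(e_1) = 0$ makes $\theta$ continuous at the final instant of a path as well, by (b). Thus, Lemma~\ref{lemma: angle} applies to every piece of a path that lies in $\Omega$.

Let $\Gamma$ be the part of the circle $p = p_0$ in $\Omega$, and let $Q = (p_0, \sqrt{1 - p_0^2}, 0)$. By \eqref{eq: inverse}, $\Gamma$ is the arc $\theta(Q) \leq \theta \leq 2\pi - \theta(Q)$. The candidate from $P \in \Gamma$ is the $L$ segment along $\Gamma$ to $Q$, followed by the $G$ segment of angle $\cos^{-1} p_0 \leq \pi$ from $Q$ to $e_1$. Along it,
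\begin{align} \label{eq: profile_LG}
    z = U \max(p_0 - x, \, 0).
\end{align}
If it starts with $y \geq 0$, then $y > 0$ except possibly at its ends.

\begin{lemma} \label{lemma: LG}
    For any $r \in (0, 1)$ and $P_0 \in \Omega$, the $LG$ candidate is optimal. No other path is optimal, except for its mirror image when $z_0 = 0$.
\end{lemma}
\begin{proof}
    Consider first a path with $z \geq 0$ throughout, and let $t$ be the last instant at which $p = p_0$. If $t = S$, both sides of \eqref{eq: second} vanish. Otherwise, $p > p_0$ on $(t, S]$, since $p(S) = 1$. Hence, $y(t) \geq 0$ by (a), and on $[t, S]$,
    \begin{align*}
        z = U(p - x) \geq U \max(p_0 - x, \, 0).
    \end{align*}
    In view of \eqref{eq: profile_LG}, Lemma~\ref{lemma: distance} gives \eqref{eq: second}.

    If $p \leq 1$ on $[0, t]$, Lemma~\ref{lemma: angle} gives \eqref{eq: first}. Otherwise, let $\alpha < \beta$ be the infimum and the supremum of the instants in $[0, t]$ at which $p > 1$. Then, $p(\alpha) = p(\beta) = 1$. By (a), $y(\alpha) \geq 0 \geq y(\beta)$, and by (b), $\beta < S$. Hence, $\theta(\alpha) \leq \pi \leq \theta(\beta)$. Applying Lemma~\ref{lemma: angle} on $[0, \alpha]$ and on $[\beta, t]$,
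    \begin{align*}
        t - (\beta - \alpha) &\geq r \left(\theta(0) - \theta(\alpha) + \theta(\beta) - \theta(t) \right) \\
        &\geq r \left(\theta(0) - \theta(t) \right),
    \end{align*}
    so \eqref{eq: first} holds strictly. The candidate is therefore the unique shortest path in $z \geq 0$.

    For an arbitrary path, reverse the sign of $u_g$ wherever $z < 0$. With this control, $(x, y, |z|)$ solves \eqref{eq: system}, since $z'$ and $|z|'$ both vanish a.e.\ on the set where $z = 0$. This is a path in $z \geq 0$ with the same endpoints and length. Hence, the candidate is optimal, and every optimal path is turned into the candidate by this operation. On the candidate, $z$ is positive in the interior of the $L$ segment and zero on the $G$ segment. Therefore, $z$ does not change sign on an optimal path, which must be the candidate or its mirror image.
\end{proof}

\subsection{Final location inside a turning circle}

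By mirror symmetry, it suffices to consider $q_0 > 1$. Let $r \leq \frac{\sqrt{3}}{2}$ and $K := \{P : q \geq 1\}$. The boundary circle of $K$ is traced by the right turn from $e_1$, which after an angle $\phi$ is at
\begin{align*}
    \left(1 - r^2 (1 - \cos\phi), \ -r \sin\phi, \ -rk (1 - \cos\phi) \right).
\end{align*}
This turn runs through $y < 0$ to $D := (1 - 2r^2, 0, -2rk)$, and returns to $e_1$ through $y > 0$ after a further angle $\pi$.

On $K$, $-z \geq U(1 - x) \geq 0$. Hence, $1 - x^2 \geq U^2 (1 - x)^2$, which gives $x \geq 1 - 2r^2$, with equality only at $D$. Moreover,
\begin{align*}
    ra = r^2 x - rkz \geq r^2 x + k^2 (1 - x).
\end{align*}
The right side is affine in $x$. It equals $r^2 > 0$ at $x = 1$ and $r^2 (3 - 4r^2) \geq 0$ at $x = 1 - 2r^2$; this is the only use of the bound on $r$. Thus, $a \geq 0$ on $K$. On $K \setminus \{D, e_1\}$, $a > 0$ and $z < 0$, so that $w > 0$. Lemma~\ref{lemma: angle} therefore applies on this set, with $\theta \in (-\frac{\pi}{2}, \frac{\pi}{2})$.

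Let $\Gamma$ be the part of the circle $p = p_0$ in $K$. On this circle, $q = 2x - p_0$ increases with $a$ by \eqref{eq: inverse}. Hence, $\Gamma$ is an arc $|\theta| \leq \delta$, where $\delta > 0$ because $q_0 > 1$, and $\delta \leq \frac{\pi}{2}$ because $a \geq 0$ on $K$. Its endpoint $Q$ with $\theta = -\delta$ has $q = 1$ and $y < 0$. The candidate from $P \in \Gamma$ is the $L$ segment along $\Gamma$ to $Q$, followed by the $R$ segment from $Q$ through $D$ to $e_1$. The angle of this $R$ segment is greater than $\pi$.

By \eqref{eq: pq}, $p$ decreases strictly from $Q$ to $D$, so $p(D) < p_0$. Up to $D$, the candidate has $p \leq p_0$ and $q \geq 1$, with equality in at least one of the two. Since $|z| = U(x - p) = U(q - x)$ on $K$, this part of the candidate satisfies
\begin{align} \label{eq: profile_LR}
    |z| = U \max(x - p_0, \, 1 - x).
\end{align}
If it starts with $y \leq 0$, then $y < 0$ on this part, except possibly at its ends.

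\begin{lemma} \label{lemma: LR}
    For $r \leq \frac{\sqrt{3}}{2}$ and $q_0 > 1$, the $LR$ candidate is the unique optimal path.
\end{lemma}
\begin{proof}
    On any path, let $\tau$ be the first instant at which $q = 1$. Then, $y(\tau) \leq 0$ by (a), and $\tau < S$ by (b). The mirror image of $P(\tau)$ has $p = 1$ and $z > 0$. By Lemma~\ref{lemma: LG}, the unique shortest path from $P(\tau)$ to $e_1$ is the right turn along the boundary of $K$. Any other continuation can be strictly shortened, so it suffices to consider paths that end with this turn. Such a path stays in $K$ and visits $D$ exactly once, at $s_D = S - \pi r$.

    Let $t$ be the last instant in $[0, s_D]$ at which $p = p_0$. Since $p(D) < p_0$, it follows that $t < s_D$ and $p < p_0$ on $(t, s_D]$. Lemma~\ref{lemma: angle} on $[0, t]$ gives \eqref{eq: first}. Further, $y(t) \leq 0$ by (a). On $[t, s_D]$, the inequalities $p \leq p_0$ and $q \geq 1$ give
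    \begin{align*}
        |z| \geq U \max(x - p_0, \, 1 - x).
    \end{align*}
    In view of \eqref{eq: profile_LR}, Lemma~\ref{lemma: distance} applies between $P(t)$ and $D$. As the path and the candidate agree after $D$, \eqref{eq: second} follows.
\end{proof}

Lemmas~\ref{lemma: LG} and \ref{lemma: LR}, together with their mirror images, cover every final location. This proves Theorem~\ref{theorem: main}.

\section{Results and Conclusions}

For $r \leq \frac{\sqrt{3}}{2}$, the proof selects the optimal path without a comparison of lengths. If the target is strictly inside a turning circle, the vehicle turns the other way until the target is on that circle, and then follows the circle. Otherwise, it turns toward the side of the target until the target is straight ahead, and then follows a great circle.

As an illustration, consider the instance in \cite{Kumar}, with $r = 0.4$ and $\mathbf{X}_f = (0.6942, 0.5498, 0.4646)^T$. Here, $z_0 > 0$ and $p_0 \approx 0.897 \leq 1$. Hence, the optimal path is $LG$, with angles $\theta(P_0) - \theta(Q) \approx 0.945$ and $\cos^{-1} p_0 \approx 0.458$. This is the type found numerically in \cite{Kumar}.

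The range of $r$ in Theorem~\ref{theorem: main} cannot be enlarged. For $r > \frac{\sqrt{3}}{2}$, that is, $k < \frac{1}{2}$, the point $P_0 = -(k, 0, r)$ has $q_0 = (1 - 2k^2)/k > 1$. A left turn fixes this point, and a right turn preserves $q$. After one turn, therefore, $q > 1$, and hence $z < 0$ and $p < 1$. A final $L$, $R$, or $G$ segment would require $p = 1$, $q = 1$, or $z = 0$, respectively. Thus, no $CG$ or $CC$ path reaches this location.

In summary, the classification of \cite{Kumar,KumarGen} for $r \leq \frac{\sqrt{3}}{2}$ was obtained from two scalar estimates in the frame of the vehicle. For larger $r$, Lemma~\ref{lemma: LG} still gives the optimal path to every location inside neither turning circle. Locations inside a turning circle are not treated here for such $r$.

\begin{thebibliography}{99}

\bibitem{Dubins} L. E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol. 79, pp. 497--516, 1957.

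\bibitem{Cockayne} E. J. Cockayne and G. W. C. Hall, ``Plane motion of a particle subject to curvature constraints,'' \emph{SIAM J. Control}, vol. 13, pp. 197--220, 1975.

\bibitem{Bui} X.-N. Bui and J.-D. Boissonnat, ``Accessibility region for a car that only moves forwards along optimal paths,'' INRIA, Tech. Rep., 1994.

\bibitem{Monroy} F. Monroy-P\'erez, ``Non-Euclidean Dubins' problem,'' \emph{J. Dyn. Control Syst.}, vol. 4, pp. 249--272, 1998.

\bibitem{Darbha} S. Darbha, A. Pavan, K. R. Rajagopal, S. Rathinam, D. W. Casbeer, and S. G. Manyam, ``Optimal geodesic curvature constrained Dubins' paths on a sphere,'' \emph{J. Optim. Theory Appl.}, vol. 197, pp. 966--992, 2023.

\bibitem{Kumar3D} D. P. Kumar, S. Darbha, S. G. Manyam, and D. W. Casbeer, ``A new approach to motion planning in 3D for a Dubins vehicle: Special case on a sphere,'' arXiv:2504.01215, 2025.

\bibitem{Li} L. Li, Q. Feng, Y. Liang, and K. Li, ``An analytic solution to the optimal spherical Dubins path problem with geodesic curvature constraints,'' arXiv:2601.01174, 2026.

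\bibitem{Kumar} D. P. Kumar, S. Darbha, S. G. Manyam, D. Tran, and D. W. Casbeer, ``Optimal geodesic curvature constrained Dubins' path on sphere with free terminal orientation,'' in \emph{Proc. Ninth Indian Control Conf.}, 2023, pp. 377--382; arXiv:2409.10363.

\bibitem{KumarGen} D. P. Kumar, S. Darbha, S. G. Manyam, and D. Casbeer, ``Generalization of optimal geodesic curvature constrained Dubins' path on sphere with free terminal orientation,'' arXiv:2409.09954, 2024.

\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.

\bibitem{BoscainMason} U. Boscain and P. Mason, ``Time minimal trajectories for a spin 1/2 particle in a magnetic field,'' arXiv:quant-ph/0512074, 2005.

\bibitem{BoscainPiccoli} U. Boscain and B. Piccoli, \emph{Optimal Syntheses for Control Systems on 2-D Manifolds}. Springer, 2004.

\end{thebibliography}

\end{document}
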